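# Quasi-Optimal $H_2$ Model Reduction via Frequent Directions on the Block Krylov Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** $H_2$ model reduction asks for the stable linear system of order $k$ whose impulse response is closest, in least squares, to that of a given system. The problem is nonconvex. Balanced truncation and stationary points of the error can both be arbitrarily far from optimal, and the known global methods take exponential time in general. This paper gives a deterministic polynomial-time algorithm with a guarantee relative to the global optimum. The algorithm, named KFD, places the shrinkage step of Frequent Directions inside the block Krylov recursion of the system and reads a reduced model off the steady state. It returns a stable model of order at most $r$ whose squared error is, up to any prescribed tolerance, within a factor $(r+1)/(r+1-k)$ of the best possible at order $k$, for all $k\le r$ at once. The error is therefore within about $\sqrt{k+1}$ of optimal at order $k$, and within $\sqrt2$ of that optimum at order $2k$. A greedy refinement reaches the factor $1+\varepsilon$ at order $O(k\log(2/\varepsilon))$ when the number of inputs or outputs is bounded, and at order $O(k\log(2k)\log(2/\varepsilon))$ in general.

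**Index Terms.** Model reduction, $H_2$ norm, rational approximation, Frequent Directions, block Krylov iteration.

## I. Introduction

Model reduction replaces a linear dynamical system that has many states by one that has few and behaves almost identically. It is used in control design, circuit simulation and signal processing [1]. A standard measure of the discrepancy is the $H_2$ norm, which is the root mean square output error under white noise input. For a matrix, the corresponding least squares problem is solved by the singular value decomposition (SVD). For a system it is a nonconvex problem, studied since the work of Meier and Luenberger [2] and Wilson [3].

Two families of methods are in common use. Balanced truncation [4] keeps the states with the largest Hankel singular values. Interpolation methods such as the iterative rational Krylov algorithm (IRKA) [5] look for a stationary point of the error. Neither criterion controls the error relative to the optimum, as Section V shows. Algebraic methods [6], [7] do find the optimum, but they solve polynomial systems whose size grows exponentially. This leaves a basic question: *can a reduced model whose $H_2$ error is provably comparable with the global optimum be computed in polynomial time?* To the best of our knowledge, no such algorithm was known, even for one input and one output and even if the order may be doubled.

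Our answer comes from matrix sketching. Frequent Directions (FD) [8], [9] compresses a stream of vectors by repeatedly subtracting a common amount from all squared singular values. Wang, Yi, Liao and Wang [10] alternate this shrinkage with block Krylov iteration [11]: each Krylov stage produces a small block, which is appended to the sketch before the sketch is shrunk again. Our algorithm has a similar alternation, with the Krylov recursion of the system and with feedback. The shrunken sketch is itself the block that the next Krylov step multiplies by the state matrix.

In the steady state, each step discards the same positive semidefinite matrix. Its trace bounds the error of an explicit stable model from above. Its trace minus $k$ times its norm bounds the error of every model of order $k$ from below. Shrinkage keeps these two numbers close.

The contributions are as follows.

1) We give an algorithm, KFD, whose squared error at order $r$ is at most $(1+\varsigma)\frac{r+1}{r+1-k}$ times the optimum at order $k$, for any tolerance $\varsigma>0$. The factor does not depend on the original order, the numbers of inputs and outputs, or the locations of the poles. The result holds in discrete and continuous time.

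2) We show that greedy steps started from the KFD model reach the factor $1+\varepsilon$ with an order that is only logarithmic in $1/\varepsilon$.

3) We prove that the shrunken Krylov recursion converges linearly and that its limit solves a convex program. This gives a polynomial operation count even when poles are exponentially close to the stability boundary.

**Notations.** The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. A norm without a subscript is the $H_2$ norm. For a symmetric matrix $M$, the matrix $M_+$ is obtained by setting its negative eigenvalues to zero. The semidefinite order is $\preceq$, and $*$ denotes the adjoint. The Hardy space $\mathcal H$ consists of the power series with square summable coefficients in $\mathbb C^p$. Its backward shift is $(Sf)(z)=(f(z)-f(0))/z$. Operators on $\mathcal H$ act on matrix functions column by column.

## II. Related Work

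A *stable system of order $n$* is a triple $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $C\in\mathbb R^{p\times n}$ in which $A$ has spectral radius below one. It describes the dynamics $x_{t+1}=Ax_t+Bu_t$, $y_t=Cx_t$. We identify it with the generating function of its impulse response:

$$G(z)=\sum_{t\ge0}CA^tB\,z^t,\qquad \|G\|^2=\sum_{t\ge0}\|CA^tB\|_F^2 .$$

A feedthrough term can be copied to the reduced model, so we omit it. The optimal squared error is

$$\mathrm{OPT}_k=\inf\{\|G-H\|^2:\ H\text{ stable of order at most }k\}.$$

### A. Model Reduction Techniques

Balanced truncation [4] and Hankel norm approximation [12] have error bounds in terms of the discarded Hankel singular values. A suboptimality factor depending only on the order is known for the $H_\infty$ norm [13]. That norm is equivalent to the Hankel norm on systems of bounded order, whereas the $H_2$ norm is not.

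For the $H_2$ norm, the first order conditions [2], [3] underlie IRKA [5], whose local convergence is established for special classes of systems [14]. Lower bounds on the optimum in the scalar case are given in [15]. Adaptive Fourier decomposition [16], [17] adds one pole at a time and has an additive error rate under a summability assumption on the target. Our refinement uses its greedy step.

### B. Frequent Directions

In covariance form, FD updates a sketch $X$ with a new block $B_t$ by

$$X\leftarrow (X+B_tB_t^\top-\delta_tI)_+ ,$$

where $\delta_t$ is chosen to keep the rank below $\ell$. The discarded matrix has norm $\delta_t$ and trace at least $\ell\delta_t$. Comparing these two quantities yields the factor $\ell/(\ell-k)$ for low-rank matrix approximation [9]. The final counting step of our proof is taken from there.

Two related ideas appear in work on tensors. Bachmayr and Schneider [18] use the nonexpansiveness of soft thresholding inside fixed point iterations. Cedillo Vayson de Pradenne and Cotler [19] compress matrix product states while preserving overlaps up to an error independent of the chain length. Neither treats the reduction of time-invariant systems.

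### C. Block Krylov Iteration

In [10], [11], a block Krylov space locates the dominant singular subspace of a data matrix. The Krylov matrix of a system is $[B,AB,A^2B,\dots]$, and it is a factor of the controllability Gramian. Low-rank Gramian solvers compress this matrix by truncated SVD as it is generated [20], [21].

The recursion of Chahlaoui and Van Dooren [20] is closest to ours, with hard truncation where we shrink. Those solvers aim to approximate the Gramian, so at full accuracy they reproduce balanced truncation. Our steady state can be far from the Gramian. It solves a semidefinite complementarity problem for the Stein operator, of a type studied by Gowda and Parthasarathy [22].

## III. The Proposed Algorithm

We first pass to a minimal realization. If its order does not exceed the requested order, we return it. Otherwise we change coordinates by the square root of the observability Gramian [1], so that

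$$A^\top A+C^\top C=I. \tag{1}$$

Then $\|A\|_2\le1$, the map $x\mapsto\sum_tCA^tx\,z^t$ is an isometry into $\mathcal H$, and $\|G\|=\|B\|_F$.

Write $\mathcal P(M)=\sum_{t\ge0}A^tM(A^\top)^t$. The eigenvalues $\sigma_1^2\ge\dots\ge\sigma_n^2>0$ of $P=\mathcal P(BB^\top)$ are the squared Hankel singular values. For a target order $r<n$, put

$$\tau=\|\mathcal P(I)\|_2\ge1,\qquad \kappa=\tau\|G\|^2/\sigma_{r+1}^2\ge1 .$$

The number $\tau$ measures the settling time. Both parameters affect only the running time.

One Krylov step followed by one shrinkage is the map

$$\Phi_\delta(X)=(AXA^\top+BB^\top-\delta I)_+ .$$

A time-invariant model requires a steady state of this map. We therefore hold $\delta$ fixed and let the rank vary. We call $X$ a **$(\delta,\xi)$-sketch** if $X=\Phi_\delta(X')$ for some $X'\succeq0$ with $\|X-X'\|_F<\xi$. Algorithm 1 computes one. Theorem 3 gives a second method.

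> **Algorithm 1: Shrunken block Krylov iteration**
>
> **Input:** $A$, $B$ and $\delta,\xi>0$.
>
> 1. Let $L$ be the matrix with no columns.
> 2. Set $X'\leftarrow LL^\top$ and compute the SVD $[AL,\ B]=U\Sigma V^\top$.
> 3. Set $L\leftarrow U(\Sigma^2-\delta I)_+^{1/2}$ and delete its zero columns.
> 4. If $\|LL^\top-X'\|_F<\xi$, return $LL^\top$. Otherwise go to step 2.

Algorithm 2 searches for a threshold at which the rank crosses $r$. The analysis does not need the rank to be monotone in $\delta$.

> **Algorithm 2: KFD**
>
> **Input:** a minimal system satisfying (1), an order $r<n$, and $\varsigma\in(0,1]$.
>
> 1. Set $\eta=\varsigma/3$, $\ \xi(\delta)=\eta\delta/(2n)$, $\ \delta_-=\sigma_{r+1}^2/(3\tau)$ and $\delta_+=2\|G\|^2$.
> 2. Let $X$ be a $(\delta_+,\xi(\delta_+))$-sketch.
> 3. While $\delta_+>(1+\eta)\delta_-$, compute a $(\delta,\xi(\delta))$-sketch for $\delta=\sqrt{\delta_-\delta_+}$. If its rank is at most $r$, store it in $X$ and set $\delta_+\leftarrow\delta$. Otherwise set $\delta_-\leftarrow\delta$.
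> 4. Factor $X=LL^\top$ with $L$ of full column rank, and set $Y=AXA^\top+BB^\top+\xi(\delta_+)I$.
> 5. Return the system $\hat G$ given by
>
> $$\hat A=L^\top Y^{-1}AL,\qquad \hat B=L^\top Y^{-1}B,\qquad \hat C=CL. \tag{2}$$

The refinement works with complex systems at intermediate stages. The *response space* of a system $(A_H,B_H,C_H)$ of order $j$ is

$$\{C_H(I-zA_H)^{-1}y:\ y\in\mathbb C^j\}.$$

It is $S$-invariant, has dimension at most $j$, and contains the columns of $H$. Conversely, a matrix function whose columns lie in an $S$-invariant space of dimension $j$ is a stable system of order at most $j$. Its state matrix is the restriction of $S$, and its output map is evaluation at zero.

For $|a|<1$ and a unit vector $c\in\mathbb C^p$, define the *elementary factor*

$$\Theta_{a,c}(z)=I+\Big(\frac{z-a}{1-\bar az}-1\Big)cc^* .$$

A product $\Theta$ of such factors is unitary on the unit circle, so multiplication by $\Theta$ is an isometry $T_\Theta$ of $\mathcal H$. Let $q=\min\{m,p,k\}$ and

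$$\beta=c_0^2\big(16+\sqrt{2\ln q}\big)^2,$$

where $c_0$ is the absolute constant of Lemma 6.

> **Algorithm 3: Refined KFD**
>
> **Input:** a minimal system satisfying (1), an integer $k\ge1$ with $2k<n$, and $\varepsilon\in(0,1)$.
>
> 1. Run Algorithm 2 with $r=2k$ and $\varsigma=(r+1)^{-2}$. Write the response space of its output as $\ker T_\Theta^*$ (Lemma 4), and set $F\leftarrow T_\Theta^*G$.
> 2. Repeat $\lceil4\beta k\ln(1/\varepsilon)\rceil$ times:
>    - Maximize $(1-|a|^2)\|F(a)\|_2^2$, to within a factor two, over the circles $|a|^2=1-2^{-i}$ with $1\le i\le\lceil\log_2(600\beta k\tau^2\kappa/\varepsilon)\rceil$.
>    - Let $c$ be a top left singular vector of $F(a)$. Set $F\leftarrow T_{\Theta_{a,c}}^*F$ and $\Theta\leftarrow\Theta\,\Theta_{a,c}$.
> 3. Return $G-\Theta F$ with every coefficient replaced by its real part.

## IV. Error Bounds

The analysis rests on the matrix discarded in one step,

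$$D(X)=AXA^\top+BB^\top-X .$$

By (1) and by telescoping,

$$\operatorname{tr}D(X)=\|G\|^2-\operatorname{tr}(CXC^\top),\qquad X=P-\mathcal P(D(X)). \tag{3}$$

We begin with the lemmas. All proofs are in the Appendix.

**Lemma 1 (Lower bound).** *If $X\succeq0$ and $D(X)\preceq\theta I$ with $\theta\ge0$, then for every $k\ge0$,*

$$\operatorname{tr}D(X)\le \mathrm{OPT}_k+k\theta .$$

**Lemma 2 (Upper bound).** *Let $X=LL^\top$ and $\xi>0$ satisfy $D(X)\succ-\xi I$. Put $Y=AXA^\top+BB^\top+\xi I$. Then the system (2) satisfies $\|\hat A\|_2<1$ and*

$$\|G-\hat G\|^2\le\operatorname{tr}D(X)+n\xi .$$

The two bounds are close when the trace of $D(X)$ is large compared with its norm. This is what shrinkage provides.

**Lemma 3.** *A $(\delta,\xi)$-sketch $X$ of rank $s$ satisfies*

$$-\xi I\prec D(X)\prec(\delta+\xi)I,\qquad \operatorname{tr}D(X)\ge s\delta-n\xi .$$

The refinement needs two more lemmas. The first collects classical facts on Blaschke–Potapov products, which also underlie [17].

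**Lemma 4.** *Let $\Theta=\sum_t\Theta_tz^t$ denote a product of elementary factors.*

1. *The $S$-invariant subspaces of dimension $j$ are exactly the spaces $\ker T_\Theta^*$ in which $\Theta$ has $j$ factors.*
2. *The operator $T_\Theta^*$ is a contraction that commutes with $S$. It maps a stable system $(A,B,C)$ to $(A,B,\sum_t\Theta_t^*CA^t)$.*
3. *For one factor, $\|T_{\Theta_{a,c}}^*F\|^2=\|F\|^2-(1-|a|^2)\|c^*F(a)\|_2^2$.*

**Lemma 5 (Gain from one pole).** *Let $F$ and $H$ be stable complex $p\times m$ systems, with $H$ of order at most $k$. Put $\gamma(F)=\sup_{|a|<1}(1-|a|^2)\|F(a)\|_2^2$. Then*

$$\|F\|^2-\|F-H\|^2\le\beta k\,\gamma(F).$$

The scalar case of Lemma 5 is a dual form of a Bernstein type inequality for rational functions [24]. Our proof uses area integrals in the spirit of [25] and tracks the dependence on the matrix dimensions.

### A. Error Bounds for KFD

**Theorem 1.** *Algorithm 2 returns a stable real system $\hat G$ of order at most $r$ such that, for every $0\le k\le r$,*

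$$\|G-\hat G\|^2\le(1+\varsigma)\,\frac{r+1}{r+1-k}\,\mathrm{OPT}_k .$$

**Corollary 1.** *Let $k\ge1$. The choice $r=k$ gives squared error at most $(1+\varsigma)(k+1)\,\mathrm{OPT}_k$. For any $\varepsilon>0$, the choice $r=k+\lceil k/\varepsilon\rceil$ and $\varsigma=(r+1)^{-2}$ gives squared error at most $(1+\varepsilon)\,\mathrm{OPT}_k$. In particular, order $2k$ gives $2\,\mathrm{OPT}_k$.*

**Remark 1.** By Lemma 1, every sketch computed along the way certifies a lower bound on $\mathrm{OPT}_k$. Any descent method started from $\hat G$ keeps the guarantee of Theorem 1.

### B. Error Bounds for Refined KFD

**Theorem 2.** *Algorithm 3 returns a stable real system $\hat G$ of order at most*

$$4k+2\lceil4\beta k\ln(1/\varepsilon)\rceil=O\big(k\log(2q)\log(2/\varepsilon)\big)$$

*such that $\|G-\hat G\|^2\le(1+\varepsilon)\,\mathrm{OPT}_k$.*

**Corollary 2.** *Theorems 1 and 2 also hold for stable continuous-time systems, with squared norm $\int_0^\infty\|Ce^{uA}B\|_F^2\,du$.*

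### C. Comparison of KFD and Refined KFD

KFD meets a prescribed order and has small explicit constants. The refinement has larger constants, but its dependence on $\varepsilon$ is logarithmic. It needs KFD as a starting point: from the zero model, the same greedy analysis would require an order proportional to $\log(\|G\|^2/(\varepsilon\,\mathrm{OPT}_k))$, which is not bounded in terms of $k$ and $\varepsilon$.

### D. Comparison with Existing Algorithms

**Table I. Squared error divided by $\mathrm{OPT}_k$.**

| Method | Order | Guaranteed ratio | Cost |
|---|---|---|---|
| Balanced truncation [4] | any fixed $r\ge k$ | unbounded | polynomial |
| Stationary point methods [5] | $k$ | unbounded over stationary points | no general bound |
| Algebraic methods [6], [7] | $k$ | $1$ | exponential in general |
| KFD | any $r\ge k$ | $(1+\varsigma)\frac{r+1}{r+1-k}$ | polynomial |
| Refined KFD | $O(k\log(2q)\log(2/\varepsilon))$ | $1+\varepsilon$ | polynomial |

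### E. Complexity Analysis

We count operations in exact arithmetic and charge cubic cost for an eigenvalue decomposition. Rounding errors are not analyzed. Put $\Lambda=\log(2n\tau\kappa/\varsigma)$.

**Theorem 3.** *Each sketch needed by Algorithm 2 can be computed by $O(\tau^2\Lambda)$ iterations of Algorithm 1, or by convex programming in $O(n^8\Lambda)$ operations. Hence Algorithm 2 takes*

$$O\big(n^2(m+p)+\min\{n^3\tau^2,\ n^8\}\,\Lambda^2\big)$$

*operations. Algorithm 3 takes a number of operations polynomial in $n$, $m$, $p$, $\Lambda$ and $\log(1/\varepsilon)$.*

For a system with rational entries, $\log\tau$ and $\log\kappa$ are polynomial in the input length. Indeed, $\|G\|^2$, $\tau$ and $\sigma_{r+1}^2$ are traces or nonzero eigenvalues of products of solutions of rational Stein equations. These solutions have polynomial bit length.

## V. Worked Examples

The two examples below are evaluated in closed form. No numerical experiments are reported.

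### A. Slow Modes with Little Energy

Let $r\ge1$ and $0<\alpha<1/4$, and take

$$A=\operatorname{diag}(0,\sqrt{1-\alpha}\,I_r),\quad B=\operatorname{diag}(1,2\sqrt\alpha\,I_r),\quad C=\operatorname{diag}(1,\sqrt\alpha\,I_r).$$

Then (1) holds and $P=\operatorname{diag}(1,4I_r)$. Balanced truncation to order $r$ keeps the $r$ slow modes and has squared error $1$. Keeping only the first state shows that $\mathrm{OPT}_1\le4r\alpha$. The ratio is therefore unbounded as $\alpha\to0$.

The truncated model is also a stationary point. Its error lies in the $(1,1)$ entry, and a perturbation of the model changes that entry only to second order.

For KFD, every sketch with $\delta<4\alpha$ has rank $r+1$. For $\delta\ge4\alpha$, Algorithm 1 returns $\operatorname{diag}((1-\delta)_+,0)$. As $\varsigma\to0$, the squared error of KFD tends to $4r\alpha+16\alpha^2$.

### B. A Flat Spectrum

Let $A=0$ and $B=C=I_{r+1}$. Every sketch equals $(1-\delta)_+I$, so KFD returns the zero model, with squared error $r+1$. Lemma 1 with $X=0$, together with coordinate truncation, gives $\mathrm{OPT}_k=r+1-k$. Thus the factor $(r+1)/(r+1-k)$ is exact for this algorithm.

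## VI. Conclusion

Shrinking the block Krylov sequence until it reaches a steady state yields both a stable reduced model and a lower bound on the error of every competing model. This gives quasi-optimal $H_2$ model reduction in polynomial time, with a constant factor at twice the order and the factor $1+\varepsilon$ at a logarithmic increase in order.

The algorithms do not compute the exact optimum. It remains open whether a polynomial-time algorithm can replace $\sqrt{k+1}$ by a constant when the order must be exactly $k$.

## Appendix: Proofs

*Proof of Lemma 1.* Let $H$ be stable of order at most $k$. Let $V$ be its response space and $\Pi$ the orthogonal projector onto $V$. The isometry $\mathcal Ox=\sum_tCA^tx\,z^t$ satisfies $\mathcal OA=S\mathcal O$. Put $W=\mathcal O^*\Pi\mathcal O$ and $Q=I-W$. Then

$$W\succeq0,\qquad \operatorname{tr}W\le k,\qquad x^*Qx=\operatorname{dist}(\mathcal Ox,V)^2 .$$

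The columns of $G$ are those of $\mathcal OB$, and the columns of $H$ lie in $V$. Hence $\operatorname{tr}(B^\top QB)\le\|G-H\|^2$.

Since $S$ is a contraction and $SV\subseteq V$, we have $\operatorname{dist}(S\mathcal Ox,V)\le\operatorname{dist}(\mathcal Ox,V)$. This says that $A^\top QA\preceq Q$. Therefore

$$\operatorname{tr}(QD(X))=\operatorname{tr}(B^\top QB)-\operatorname{tr}\big((Q-A^\top QA)X\big)\le\|G-H\|^2 .$$

Also $\operatorname{tr}(WD(X))\le k\theta$. Add the two inequalities and take the infimum over $H$. ∎

*Proof of Lemma 2.* Add $n$ inputs by setting $B_1=[B,\ \sqrt\xi I]$ and $\hat B_1=L^\top Y^{-1}B_1$. Let $G_1$ and $\hat G_1$ be the systems $(A,B_1,C)$ and $(\hat A,\hat B_1,\hat C)$. With $M=[AL,\ B_1]$ we have $MM^\top=Y$ and $[\hat A,\ \hat B_1]=L^\top Y^{-1}M$. The hypothesis says that $LL^\top\prec Y$. Consequently

$$\hat A\hat A^\top+\hat B_1\hat B_1^\top=L^\top Y^{-1}L\prec I,\qquad AL\hat A^\top+B_1\hat B_1^\top=L .$$

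The first relation gives $\|\hat A\|_2<1$. By telescoping, it also gives $\sum_t\hat A^t\hat B_1\hat B_1^\top(\hat A^\top)^t\preceq I$. Hence $\|\hat G_1\|^2\le\|CL\|_F^2$.

Iterating the second relation gives $L=\sum_tA^tB_1\hat B_1^\top(\hat A^\top)^t$. Hence

$$\langle G_1,\hat G_1\rangle=\operatorname{tr}(CL\hat C^\top)=\|CL\|_F^2 .$$

Finally, $\|G_1\|^2=\|G\|^2+n\xi$. Expanding the square and using (3),

$$\|G_1-\hat G_1\|^2\le\|G\|^2+n\xi-\|CL\|_F^2=\operatorname{tr}D(X)+n\xi .$$

The function $G-\hat G$ consists of the first $m$ columns of $G_1-\hat G_1$. ∎

*Proof of Lemma 3.* Write $X=\Phi_\delta(X')$ and $Y'=AX'A^\top+BB^\top\succeq0$. Then

$$D(X)=\big[Y'-(Y'-\delta I)_+\big]+A(X-X')A^\top .$$

The bracket has eigenvalues $\min\{\lambda_i(Y'),\delta\}\in[0,\delta]$, and at least $s$ of them equal $\delta$. The last term has spectral norm below $\xi$. ∎

*Proof of Theorem 1.* Fix $k\le r<n$. Consider a $(\delta,\xi(\delta))$-sketch of rank $s$, and note that $(n+k)\xi(\delta)\le\eta\delta$. Lemmas 1 and 3 give

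$$(s-k-\eta)\,\delta\le\mathrm{OPT}_k . \tag{4}$$

Together with Lemma 2, they show that the model built from this sketch is stable, has order $s$, and satisfies

$$\|G-\hat G\|^2\le\mathrm{OPT}_k+(k+\eta)\,\delta . \tag{5}$$

We claim that throughout the search the stored sketch has rank at most $r$, and some sketch at $\delta_-$ has rank at least $r+1$. Step 3 preserves both properties, so it suffices to check the initial values.

At $\delta_+=2\|G\|^2$, inequality (4) with $k=0$ gives $s\le\eta+1/2<1$. At $\delta_-=\sigma_{r+1}^2/(3\tau)$, Lemma 3 and (3) show that every sketch satisfies

$$X\succeq P-2\delta_-\tau I=P-\tfrac23\sigma_{r+1}^2I ,$$

so its rank is at least $r+1$. Sketches exist by Theorem 3.

At termination, $\delta_+\le(1+\eta)\delta_-$. Apply (5) at $\delta_+$ and (4) at $\delta_-$:

$$\|G-\hat G\|^2\le\Big(1+\frac{(1+\eta)(k+\eta)}{r+1-k-\eta}\Big)\mathrm{OPT}_k\le\frac{1+\eta}{1-\eta}\cdot\frac{r+1}{r+1-k}\,\mathrm{OPT}_k .$$

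The last step uses $r+1-k\ge1$. Since $\eta\le1/3$, we have $(1+\eta)/(1-\eta)\le1+3\eta=1+\varsigma$. ∎

For later use, (4) at the initial value of $\delta_-$ gives

$$\|G\|^2\le\tfrac92\,\kappa\,\mathrm{OPT}_k\qquad(k\le r). \tag{6}$$

*Proof of Corollary 1.* The first claim is immediate. For the second, let $j=\lceil k/\varepsilon\rceil$. Then

$$\frac{1+k/j}{1+k/(j+1)}=1+\frac{k}{j(r+1)}\ge1+\varsigma .$$

The factor in Theorem 1 is therefore at most $1+k/j\le1+\varepsilon$. ∎

*Proof of Lemma 4.* For one factor, the range of $T=T_{\Theta_{a,c}}$ is $\{f:c^*f(a)=0\}$. Hence $I-TT^*$ projects onto the line spanned by $c/(1-\bar az)$, which gives part 3.

The $t$-th coefficient of $T_\Theta^*f$ is $\sum_i\Theta_i^*f_{t+i}$, and $T_\Theta^*$ is the adjoint of an isometry. This gives part 2.

For isometries, $\ker(T_1T_2)^*=\ker T_1^*\oplus T_1\ker T_2^*$. Thus a product of $j$ factors gives a kernel of dimension $j$, which is invariant by part 2.

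Conversely, an invariant space $V$ of dimension $j\ge1$ contains an eigenvector of $S$, necessarily a multiple of some $c/(1-\bar az)$. With the corresponding $T$ we have $V=\ker T^*\oplus T(T^*V)$. The space $T^*V$ is invariant and has dimension $j-1$. Induction completes part 1. ∎

For Lemma 5 we need the following standard result.

**Lemma 6 (Hardy–Littlewood maximal theorem, [26, Theorem 1.9]).** *There is an absolute constant $c_0\ge1$ such that every scalar function $f$ in the Hardy space satisfies*

$$\int_0^{2\pi}\sup_{0\le\rho<1}|f(\rho e^{i\phi})|^2\,d\phi\le2\pi c_0^2\|f\|^2 .$$

*Proof of Lemma 5.* The statement is unchanged by transposing $F$ and $H$, so assume $p\le m$. Let $V=\ker T_\Theta^*$ be the response space of $H$. The case $V=\{0\}$ is trivial, and the bound increases with $k$, so we may assume $\dim V=k\ge1$. Let $E$ be the projection of $F$ onto $V$. Then $\|F\|^2-\|F-H\|^2\le\|E\|^2$.

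*An area formula.* The columns of $E$ are orthogonal to $\Theta\mathcal H$. Hence on the unit circle $E^*\Theta=zR(z)$, where $R$ is rational, analytic on the closed disc, and $\|R\|=\|E\|$. Write $FR=\sum_t\Psi_tz^t$, and let $d\omega$ be area measure on the unit disc. Then

$$\|E\|^2=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}(E^*F)\,d\phi=\sum_{t\ge0}\operatorname{tr}(\Theta_{t+1}^*\Psi_t)=\frac1\pi\int\operatorname{tr}(\Theta'^*FR)\,d\omega .$$

Put $z=(1-h)e^{i\phi}$ and $R^\#(\phi)=\sup_{0\le\rho<1}\|R(\rho e^{i\phi})\|_F$. With $\gamma=\gamma(F)$ we have $\|F(z)\|_2\le\sqrt{\gamma/h}$. Therefore

$$\|E\|^2\le\frac{\sqrt\gamma}{\pi}\int\|\Theta'(z)\|_F\,R^\#(\phi)\,h^{-1/2}\,d\omega . \tag{7}$$

Here $d\omega\le dh\,d\phi$. Lemma 6, applied to each entry, gives $\int(R^\#)^2d\phi\le2\pi c_0^2\|E\|^2$.

*Three bounds on $\Theta'$.* Let $a_1,\dots,a_k$ be the parameters of the factors. By the product rule, $\Theta'(z)$ is a sum of $k$ matrices of rank at most one. The $j$-th has norm at most $(1-|a_j|^2)/|1-\bar a_jz|^2$. Since $|1-\bar a_je^{i\phi}|\le2|1-\bar a_jz|$,

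$$\|\Theta'(z)\|_F\le u(\phi):=4\sum_{j=1}^k\frac{1-|a_j|^2}{|1-\bar a_je^{i\phi}|^2},\qquad\int_0^{2\pi}u\,d\phi=8\pi k .$$

Next, $\|\Theta\|_2\le1$ on the disc, so Cauchy's estimate gives $\|\Theta'(z)\|_2\le1/h$. The rank of $\Theta'(z)$ is at most $q$, so $\|\Theta'(z)\|_F\le\sqrt q/h$.

Finally, $\sum_t\|\Theta_t\|_F^2=p$, and so

$$k=\operatorname{tr}(I-T_\Theta T_\Theta^*)=\sum_{t\ge0}\Big(p-\sum_{j\le t}\|\Theta_j\|_F^2\Big)=\sum_jj\|\Theta_j\|_F^2=\frac1\pi\int\|\Theta'\|_F^2\,d\omega .$$

*Splitting the integral.* Use the first bound where $h\le1/u(\phi)$ and the second where $h\ge q/u(\phi)$. On each range, the integral of $\|\Theta'\|_Fh^{-1/2}$ over $h$ is at most $2\sqrt{u(\phi)}$. By Cauchy–Schwarz, these ranges contribute to (7) at most

$$\frac{4\sqrt\gamma}\pi\int_0^{2\pi}\sqrt u\,R^\#\,d\phi\le16c_0\sqrt{k\gamma}\,\|E\| .$$

On the remaining range, $\int dh/h\le\ln q$. By Cauchy–Schwarz and the third bound, it contributes at most

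$$\frac{\sqrt\gamma}\pi\sqrt{\pi k}\,\sqrt{2\pi c_0^2\ln q}\;\|E\|=c_0\sqrt{2k\gamma\ln q}\,\|E\| .$$

Adding the contributions gives $\|E\|^2\le\beta k\gamma$. ∎

*Proof of Theorem 2.* At every stage $F=T_\Theta^*G$. Thus $G-\Theta F$ is the projection of $G$ onto $\ker T_\Theta^*$, and its error is $\|F\|$. Put $x=\|F\|^2-\mathrm{OPT}_k$. After step 1, Corollary 1 gives $x\le\mathrm{OPT}_k$. By Lemma 4, $x$ never increases.

Let $H$ be stable of order at most $k$. By Lemma 4, $T_\Theta^*H$ also has order at most $k$, and $\|F-T_\Theta^*H\|\le\|G-H\|$. Apply Lemma 5 and take the infimum over $H$ to obtain

$$x\le\beta k\,\gamma(F). \tag{8}$$

Suppose that $x>\varepsilon\,\mathrm{OPT}_k$. We show that the search attains at least $\gamma(F)/4$. The $t$-th coefficient of $F$ has Frobenius norm at most

$$\|S^tF\|\le\|S^tG\|\le\|A^t\|_2\|G\| .$$

By (9) below, $\sum_t\|A^t\|_2\le3\tau/(1-2^{-1/2})\le11\tau$. Hence $\|F(a)\|_2\le11\tau\|G\|$ on the disc. For $a$ outside the last circle, (6) and (8) give

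$$(1-|a|^2)\|F(a)\|_2^2\le\frac{121\,\varepsilon\|G\|^2}{600\,\beta k\kappa}\le\frac{\varepsilon\,\mathrm{OPT}_k}{\beta k}<\gamma(F).$$

The supremum is therefore attained on or inside the last circle. Moving outward to the nearest listed circle reduces $1-|a|^2$ by a factor of at most two. By the maximum principle, that circle contains a point where $\|F\|_2$ is no smaller. The approximate maximization loses at most one more factor of two.

By Lemma 4 and (8), the step thus reduces $x$ by at least $x/(4\beta k)$. After the stated number of steps, $x\le\varepsilon\,\mathrm{OPT}_k$.

The order of $G-\Theta F$ is at most the number of factors in $\Theta$. Taking real parts at most doubles the order and preserves stability. It does not increase the error, because $G$ is real. ∎

*Proof of Corollary 2.* The Laguerre functions, whose Laplace transforms are $\sqrt2(s-1)^t/(s+1)^{t+1}$, form an orthonormal basis of $L^2(0,\infty)$. The coefficients of $Ce^{uA}B$ in this basis are $CA_d^tB_d$, where

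$$A_d=(A+I)(A-I)^{-1},\qquad B_d=\sqrt2(I-A)^{-1}B .$$

This is a bijection between stable continuous-time and stable discrete-time triples of the same order. By Parseval's identity it preserves distances. ∎

For Theorem 3 we use the following form of the ellipsoid method.

**Lemma 7 ([27, Section 5.2]).** *Let $\mathcal K\subset\mathbb R^\nu$ be a closed convex set that contains a unit ball and lies in the ball of radius $\rho$ about the origin. Let $f$ be convex, with $0\le f\le f_{\max}$ on $\mathcal K$. Given a separation oracle for $\mathcal K$ and a first order oracle for $f$, a point of $\mathcal K$ with value within $\zeta$ of the minimum can be found in $O(\nu^2\log(2+\rho f_{\max}/\zeta))$ steps. Each step uses at most one call to each oracle and $O(\nu^2)$ further operations.*

*Proof of Theorem 3.* Scale so that $\|G\|=1$. Then every sketch requested has $\delta\le2$ and $\xi\ge\varsigma/(18n\kappa)$.

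*Convergence of Algorithm 1.* For a unit vector $v$, the numbers $\|(A^\top)^tv\|_2^2$ are nonincreasing and sum to at most $\tau$. Hence

$$\|A^N\|_2^2\le\tfrac12\qquad\text{for }N=\lceil2\tau\rceil\le3\tau . \tag{9}$$

Let $X_0=0$ and $X_{t+1}=\Phi_\delta(X_t)$. Put $\Delta_t=X_{t+1}-X_t$ and $d_t=\|\Delta_t\|_F$, so that $d_0\le1$. The map $M\mapsto M_+$ is the Euclidean projection onto a closed convex set, so it is firmly nonexpansive. This gives

$$d_{t+1}^2+\|\Delta_{t+1}-A\Delta_tA^\top\|_F^2\le\|A\Delta_tA^\top\|_F^2\le d_t^2 .$$

Unroll $N$ steps, and use (9) and Cauchy–Schwarz:

$$d_{t+N}\le\tfrac12d_t+\sum_{j=t}^{t+N-1}\|\Delta_{j+1}-A\Delta_jA^\top\|_F\le\tfrac12d_t+\sqrt{N(d_t^2-d_{t+N}^2)} .$$

Either $d_{t+N}\le\frac34d_t$, or the square root is at least $d_t/4$. In both cases

$$d_{t+N}^2\le\Big(1-\frac1{16N}\Big)d_t^2 .$$

Hence $d_t<\xi$ after $O(\tau^2\Lambda)$ iterations. The sequence $X_t$ also converges to a fixed point $X_\infty$ of $\Phi_\delta$.

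*The convex program.* Put $Z(X)=\delta I-D(X)$ and $\rho=4\sqrt n\,\tau$. Minimize $f(X)=\operatorname{tr}(XZ(X))$ over

$$\mathcal K=\{X:\ X\succeq0,\ Z(X)\succeq0,\ \|X\|_F\le\rho\}.$$

The quadratic part of $f$ is $\|X\|_F^2-\operatorname{tr}(XAXA^\top)$. It is nonnegative because $\|A\|_2\le1$, so $f$ is convex. On $\mathcal K$ we have $0\le f\le3\rho^2$. The matrix $X_c=3\mathcal P(I)$ satisfies $X_c\succeq3I$ and $Z(X_c)\succeq2I$. Hence $\mathcal K$ contains the unit Frobenius ball about $X_c$.

Observe that $\Phi_\delta(X)=(X-Z(X))_+$. At the fixed point, $X_\infty$ and $Z(X_\infty)$ are therefore the positive and negative parts of one matrix. Also $D(X_\infty)\succeq0$, so (3) gives $X_\infty\preceq P\preceq\tau I$. Thus $X_\infty\in\mathcal K$ and $f(X_\infty)=0$.

Eigenvalue decompositions provide the separation oracle. By Lemma 7 with $\nu=n(n+1)/2$, we find $X'\in\mathcal K$ with $f(X')<\xi^2$ in $O(n^8\Lambda)$ operations. Let $Z'=Z(X')$, $M=X'-Z'$ and $M_-=(-M)_+$. Then $X'-M_+=Z'-M_-$ and $\langle M_+,M_-\rangle=0$, so

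$$\|X'-M_+\|_F^2=\langle X',Z'\rangle-\langle X',M_-\rangle-\langle M_+,Z'\rangle\le f(X')<\xi^2 .$$

Hence $M_+=\Phi_\delta(X')$ is a $(\delta,\xi)$-sketch.

*Total cost.* Initially $\delta_+/\delta_-=6\kappa$, and each round halves the logarithm of this ratio. So $O(\Lambda)$ sketches suffice. An iteration of Algorithm 1 costs $O(n^3)$ once $B$ is replaced by a factor of $BB^\top$ with at most $n$ columns. This gives the bound for Algorithm 2.

In Algorithm 3, the factorization in step 1 follows the induction in the proof of Lemma 4. Each elementary factor changes only the output matrix of $F$, by

$$C\leftarrow(I-cc^*)C+cc^*C(A-\bar aI)(I-aA)^{-1}.$$

Maximizing $\|F(a)\|_2$ over one circle is an $H_\infty$ norm computation. The Hamiltonian bisection method [23] finds a point within the required constant factor in polynomially many operations. The numbers of circles and steps are polynomial, as is the cost of forming a minimal realization of the output. ∎

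## References

[1] A. C. Antoulas, *Approximation of Large-Scale Dynamical Systems*. SIAM, 2005.

[2] L. Meier and D. Luenberger, "Approximation of linear constant systems," *IEEE Trans. Automat. Control*, vol. 12, 1967.

[3] D. A. Wilson, "Optimum solution of model-reduction problem," *Proc. IEE*, vol. 117, 1970.

[4] B. C. Moore, "Principal component analysis in linear systems: Controllability, observability, and model reduction," *IEEE Trans. Automat. Control*, vol. 26, 1981.

[5] S. Gugercin, A. C. Antoulas, and C. Beattie, "$H_2$ model reduction for large-scale linear dynamical systems," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[6] B. Hanzon, J. M. Maciejowski, and C. T. Chou, "Optimal $H_2$ order-one reduction by solving eigenproblems for polynomial equations," preprint, 2007.

[7] O. M. Agudelo, C. Vermeersch, and B. De Moor, "Globally optimal $H_2$-norm model reduction: A numerical linear algebra approach," *IFAC-PapersOnLine*, vol. 54, 2021.

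[8] E. Liberty, "Simple and deterministic matrix sketching," in *Proc. KDD*, 2013.

[9] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff, "Frequent Directions: Simple and deterministic matrix sketching," *SIAM J. Comput.*, vol. 45, 2016.

[10] C. Wang, Q. Yi, X. Liao, and Y. Wang, "An improved Frequent Directions algorithm for low-rank approximation via block Krylov iteration," arXiv:2109.11703, 2021.

[11] C. Musco and C. Musco, "Randomized block Krylov methods for stronger and faster approximate singular value decomposition," in *Proc. NIPS*, 2015.

[12] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.

[13] A. Megretski, "H-infinity model reduction with guaranteed suboptimality bound," in *Proc. American Control Conf.*, 2006.

[14] G. Flagg, C. Beattie, and S. Gugercin, "Convergence of the iterative rational Krylov algorithm," *Systems Control Lett.*, vol. 61, 2012.

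[15] L. Baratchart, S. Chevillard, and T. Qian, "Minimax principle and lower bounds in $H^2$-rational approximation," *J. Approx. Theory*, vol. 206, 2016.

[16] T. Qian and Y.-B. Wang, "Adaptive Fourier series: A variation of greedy algorithm," *Adv. Comput. Math.*, vol. 34, 2011.

[17] D. Alpay, F. Colombo, T. Qian, and I. Sabadini, "Adaptive orthonormal systems for matrix-valued functions," *Proc. Amer. Math. Soc.*, vol. 145, 2017.

[18] M. Bachmayr and R. Schneider, "Iterative methods based on soft thresholding of hierarchical tensors," *Found. Comput. Math.*, vol. 17, 2017.

[19] C. Cedillo Vayson de Pradenne and J. Cotler, "Proper agnostic learning of matrix product states and tree tensor networks," arXiv:2609.30148, 2026.

[20] Y. Chahlaoui and P. Van Dooren, "Model reduction of time-varying systems," in *Dimension Reduction of Large-Scale Systems*. Springer, 2005.

[21] S. Gugercin, D. C. Sorensen, and A. C. Antoulas, "A modified low-rank Smith method for large-scale Lyapunov equations," *Numer. Algorithms*, vol. 32, 2003.

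[22] M. S. Gowda and T. Parthasarathy, "Complementarity forms of theorems of Lyapunov and Stein, and related results," *Linear Algebra Appl.*, vol. 320, 2000.

[23] S. Boyd, V. Balakrishnan, and P. Kabamba, "A bisection method for computing the $H_\infty$ norm of a transfer matrix and related problems," *Math. Control Signals Systems*, vol. 2, 1989.

[24] A. A. Pekarskii, "Inequalities of Bernstein type for derivatives of rational functions, and inverse theorems of rational approximation," *Math. USSR-Sb.*, vol. 52, 1985.

[25] E. Dyn'kin, "Inequalities for rational functions," *J. Approx. Theory*, vol. 91, 1997.

[26] P. L. Duren, *Theory of $H^p$ Spaces*. Academic Press, 1970.

[27] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*. SIAM, 2001.
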